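# Matrix Partitioning over Heterogeneous Processors: Approximation Schemes via Hierarchical Cell Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributing a matrix over processors of unequal speeds leads to a geometric problem: divide a rectangle into rectangles of prescribed areas with minimum total perimeter. The problem has been known to be NP-hard for over two decades, and the best approximation ratio we know of is 1.203. In this paper, we settle its approximability. We group the processors into cells, partition the matrix among the cells only, and let each cell handle its block independently. We prove that a number of cells depending only on $\epsilon$ suffices to come within a factor $1+\epsilon$ of the optimum, with every area met exactly. This gives an efficient polynomial-time approximation scheme (EPTAS). We also show that no fully polynomial scheme (FPTAS) exists unless P = NP. We then give an EPTAS for zones of arbitrary shape in a cube of any fixed dimension, improving the ratios $2/\sqrt3$ for the square and $5/6^{2/3}$ for the three-dimensional cube.

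## I. Introduction

Large matrix computations are often shared among devices of very different speeds. For the devices to finish together, each must receive a share of the matrix proportional to its speed. The shape of that share determines its communication. For example, a device holding a $w\times h$ block of a fully connected layer reads $w$ activations and returns $h$ partial sums. Beaumont et al. [1] therefore posed the problem of partitioning a square into rectangles of given areas with the smallest sum of half-perimeters.

The problem is NP-hard [1], and a sequence of works has lowered its approximation ratio. To the best of our knowledge, whether every ratio above one is attainable has remained open. Standard packing techniques do not apply directly, because they leave gaps. Here no gap is allowed, and a gap of negligible area can have a large perimeter.

Our question is motivated by hierarchical independent submodel training (HIST), due to Fang, Han, and Brinton [2]. HIST groups clients into cells and gives the cells disjoint parts of a model, with sizes matched to their resources. The top level deals only with cells, which work independently. Its partition of a layer consists of parallel strips, which raises the question of the best two-dimensional partition. Our algorithm for this question has a similar two-level structure, except that each cell subdivides its part among its clients.

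A key ingredient is a stability inequality for the top level. It closes all the gaps of an incomplete packing at once, at a price governed by their area rather than their perimeter.

### A. Main Contributions

- We propose a hierarchical partitioning algorithm (Section II) and prove that it is an EPTAS for rectangular partitions of any rectangle (Section III). No assumption is made on the areas.
- We show that this problem has no FPTAS unless P = NP (Section III).
- We give an EPTAS for zones of arbitrary shape in the $d$-dimensional cube, for every fixed $d\ge2$ (Section IV).

### B. Related Works

**Rectangular partitions:** The ratio $7/4$ of [1] was improved to $5/4$ by Nagamochi and Abe [3] and to $1.203$ by Mohammadi and Behroozi [4]. The ratio $2/\sqrt3$ is known under additional restrictions [4], [5].

**Arbitrary zones:** Beaumont, Eyraud-Dubois, and Lambert obtained $2/\sqrt3\approx1.155$ for the square [6] and $5/6^{2/3}\approx1.51$ for the cube [7]. The cube models the iteration space of matrix multiplication. See [8] for a survey.

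**Techniques:** Our layouts are the sequence pairs of Murata et al. [9]. Realizability of prescribed areas in a given floorplan is due to Wimer, Koren, and Cederbaum [10], and our proof of it follows the entropy-splitting argument of Csiszár et al. [11]. We also use the slicing idea of Kenyon and Rémila [12], corridors in the spirit of Adamaszek and Wiese [13], and a peeling rule similar to squarified treemaps [14]. Discarding a cheap range of sizes is a standard device, and sampling a dense partition problem goes back to work such as [15].

## II. Hierarchical Cell Partitioning

### A. System Model and Formulation

All boxes are axis-parallel. A *zone* is a finite union of boxes in $\mathbb R^d$. Its cost is
$$p(Z)=\sum_{r=1}^d|\pi_r Z|,$$
where $\pi_r$ deletes coordinate $r$ and $|\cdot|$ denotes volume. A $w\times h$ rectangle costs $w+h$. For $d=1$, an interval costs $1$.

We are given a box $\Omega$ and $n$ clients with shares $a_1\ge\dots\ge a_n>0$ summing to $|\Omega|$. All data are rational. We minimize $\sum_i p(Z_i)$ over partitions of $\Omega$ into interior-disjoint zones with $|Z_i|=a_i$, and write OPT for the infimum. There are two versions:

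- **Rectangular problem:** $\Omega=[0,W]\times[0,H]$, and each $Z_i$ is a rectangle.
- **Zone problem:** $\Omega=[0,1]^d$, and the zones are arbitrary, possibly disconnected.

Put $s_i=a_i^{1/d}$ and $S=\sum_i s_i^{d-1}$. The Loomis–Whitney inequality $|Z|^{d-1}\le\prod_r|\pi_rZ|$ [16] and the AM–GM inequality give
$$p(Z)\ge d|Z|^{(d-1)/d},\qquad \mathrm{OPT}\ge dS.\tag{1}$$
Throughout, $1/\epsilon\ge4$ is an integer.

### B. Preliminaries of Layouts

A *packing* is a finite family of interior-disjoint rectangles in $[0,W]\times[0,H]$. A *layout* is a pair of strict partial orders $(\prec_x,\prec_y)$ such that any two distinct elements are comparable in exactly one of them. A packing *follows* the layout if $j\prec_x l$ implies that $R_j$ lies entirely to the left of $R_l$, and $j\prec_y l$ implies that it lies entirely below $R_l$. Touching is allowed.

**Proposition 1.**

(a) Every packing follows some layout.

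(b) Rectangles with sides $w_j,h_j$ can be packed following a given layout if and only if
$$\sum_{j\in C}w_j\le W\ \text{ for all $\prec_x$-chains }C,\qquad \sum_{j\in C}h_j\le H\ \text{ for all $\prec_y$-chains }C.\tag{2}$$

(c) For every layout and all $b_j>0$ summing to $WH$, there are unique positive sides $w'_j,h'_j$ satisfying (2) and $w'_jh'_j=b_j$. The resulting packing is a partition.

(d) Suppose that a packing follows the same layout, has $w_jh_j\le b_j$, and leaves area $\Delta$ uncovered. Then $\lambda_j=\max\{w'_j/w_j,\ h'_j/h_j\}$ satisfies $\lambda_j\ge1$ and
$$\sum_j w_jh_j\frac{(\lambda_j-1)^2}{\lambda_j}\le2\Delta.\tag{3}$$

*Proof.* See Appendix B.

### C. Algorithm Description

The algorithm uses an integer $K=K(\epsilon)$, specified in (4).

**Clients:** Each of the first $K$ clients forms its own *bundle*. Lay the remaining shares end to end, in order, on an interval of length $A=\sum_{i>K}a_i$. Cut this interval into $K$ equal half-open parts, and bundle together the clients whose left endpoints lie in the same part. There are at most $2K$ bundles. Each bundle of the second kind has area at most $A/K+a_{K+1}$.

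**Top level:** A *cell* is a union of bundles. Given the cells and a layout on them, Proposition 1(c) assigns each cell a rectangle whose area is its total share.

**Cells:** A cell divides its rectangle as a single row, as a single column, or by *peeling*, whichever is cheapest.

We define peeling for a box in any dimension. An interval is simply cut into consecutive pieces. For $d\ge2$, let clients $i,\dots,\nu$ remain, in sorted order, and set $s_{\nu+1}=0$. Let $E$ be a face of the remaining box orthogonal to a longest side. Choose the least $j\ge i$ with
$$a_i+\dots+a_j\ge |E|\,s_{j+1}.$$
Cut off the slab with base $E$ and thickness $\omega=(a_i+\dots+a_j)/|E|$. Divide the slab by peeling $E$ with shares $a_i/\omega,\dots,a_j/\omega$, and continue with the rest of the box.

> **Algorithm 1: Hierarchical cell partitioning**
> 1. Form the bundles.
> 2. For every grouping of the bundles into cells and every layout on these cells:
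>    - compute the rectangles of the cells;
>    - subdivide each cell independently.
> 3. Return the cheapest partition found.

## III. Approximation Analysis

### A. Analytical Results

**Theorem 1.** For every instance of the rectangular problem, Algorithm 1 returns a partition with exactly the prescribed areas and cost at most $(1+170\epsilon)\mathrm{OPT}$. Its running time is $f(\epsilon)$ times a fixed polynomial in the input length, for a computable function $f$. The output coordinates are algebraic numbers of degree bounded in terms of $\epsilon$.

**Theorem 2.** The rectangular problem is strongly NP-hard, even when $\Omega$ is a square. Unless P = NP, no algorithm estimates OPT within a factor $1+\epsilon$ in time polynomial in the input length and $1/\epsilon$.

*Proofs.* See Appendix A.

### B. Implications and Comparison with Existing Works

*The number of cells:* The bound $2K$ depends neither on $n$, nor on the disparity of the shares, nor on the aspect ratio of $\Omega$. The exhaustive search is thus confined to a top level of bounded size.

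*The benchmark:* Earlier analyses rely on explicit lower bounds such as (1), which can be far from tight. Shares $1-\delta$ and $\delta$ in the unit square have rectangular optimum $3$, while (1) tends to $2$ as $\delta\to0$. Our proof instead transforms an optimal partition.

*The dependence on $\epsilon$:* Our $K$ is triply exponential in $\epsilon^{-3}$. The theorems determine the approximability of the problem, but Algorithm 1 with this $K$ is not a practical replacement for [3], [4].

## IV. Extension to Arbitrary Zones

For zones, the top level distributes a grid of bounded size among the fastest clients. One further cell serves all the other clients and corrects the volume errors of the grid. Define
$$\rho=\epsilon(\epsilon/6)^{d-1},\qquad\theta=\rho^d,\qquad u_0=\rho\theta^2/2,$$
$$N_r=\left\lceil \frac{4d}{\epsilon\theta^2u_r^{2d}}\right\rceil,\qquad u_{r+1}=\epsilon\rho N_r^{-d}.$$

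> **Algorithm 2: Partitioning into zones**
> 1. Peel the whole cube to obtain a first candidate.
> 2. For each $0\le r<1/\epsilon$, call client $i$ *large* if $s_i\ge u_r$. Enumerate the assignments of the $N_r^d$ grid cubes to large clients in which each large client receives a volume $\hat a_i$ with $|\hat a_i-a_i|\le\theta a_i$.
> 3. For each assignment, remove the cell $U^d$, where $U\subset[0,1]$ consists of the first $\rho$-fraction of each grid interval. Identify $U$ with $[0,\rho]$ by translating its pieces. Peel this cell with shares $a_i-(1-\theta)\hat a_i$ for large clients and $a_i$ for the others.
> 4. Return the cheapest candidate.

The cell takes a $\theta$-fraction of every grid cube. The residual share of a large client lies in $(0,2\theta a_i]$, and the shares in Step 3 sum to $\theta=|U^d|$. Hence every candidate has exactly the prescribed volumes.

**Theorem 3.** For every fixed $d\ge2$, Algorithm 2 solves the zone problem with cost at most $(1+14\epsilon)\mathrm{OPT}$. Its running time is a computable function of $\epsilon$ times a polynomial in the input length whose degree does not depend on $\epsilon$.

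*Proof.* See Appendix A.

## V. Conclusion and Future Work

We showed that partitioning a matrix among a bounded number of independent cells is nearly optimal for all processor speeds. The rectangular problem has an EPTAS and, unless P = NP, no FPTAS. The zone problem has an EPTAS in every fixed dimension. We have not excluded an FPTAS for zones, and we have not treated the maximum-perimeter objective. Reducing the dependence on $\epsilon$ also remains open.

## Appendix

### A. Proof of Theorems 1–3

Set $J=\epsilon^{-3}$, $\eta=\epsilon^32^{-J}$, and $\gamma=\eta/6$, so that $1/\gamma$ is an integer. For $k\ge1$, let
$$G(k)=4(2k+4)^2,\qquad Q(k)=G(k)\gamma^{-1}(1+\gamma^{-2})^{1/\gamma},\qquad B(k)=2(Q(k)+1)^3+2k.$$
Define
$$k_0=1,\qquad k_{r+1}=B(k_r)/\gamma^2,\qquad K=3k_{1/\gamma}.\tag{4}$$

A *stack* is a rectangle divided as one row or one column among clients whose shares sum to its area. A *plan* consists of:

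- a packing of stacks whose client sets are disjoint unions of bundles;
- a square $R_0\subseteq\Omega$ of side $m>0$ whose interior meets no stack.

The clients in no stack form the *pool*. Their total share, the *pool area*, equals the area not covered by stacks. The *value* $V$ of the plan is the total cost of the client rectangles in the stacks, plus $2\sum_{i\in\text{pool}}s_i$.

We use three lemmas, which are proved in Appendix B.

**Lemma 1.** Peeling a $d$-dimensional box $R$ costs at most $(1+\epsilon)dS+(6/\epsilon)^{d-1}p(R)$, where $S$ is computed from the shares placed in $R$.

**Lemma 2.** If some plan has value $V\le2$ and pool area at most $\eta m$, then Algorithm 1 examines a partition of cost at most $(1+\epsilon)V+164\epsilon$.

**Lemma 3.** If $\mathrm{OPT}=1$ and $n>K$, then some plan has value at most $1+\epsilon$ and pool area at most $\eta m$.

#### 1) Proof of Theorem 1

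By Proposition 1(a) and (c), a layout determines the cost of any partition following it, so the optimum is attained. If $n\le K$, Algorithm 1 finds it using singleton cells.

Otherwise, the candidates commute with scaling, so we may assume $\mathrm{OPT}=1$. Lemmas 2 and 3 give a candidate of cost at most $(1+\epsilon)^2+164\epsilon\le1+170\epsilon$.

The number of candidates depends only on $K$. For each, the sides of the cells are the unique positive solution of (2) and $w_jh_j=b_j$. This system has degree two, and its numbers of variables and constraints are bounded in terms of $K$. By [17], its solution can be computed exactly, in a number field of degree bounded in terms of $K$, in time a computable function of $K$ times a fixed polynomial in the coefficient length.

Each subsequent cut multiplies a side by a ratio of two sums of shares. All numbers therefore have polynomial length and stay in that field. Comparisons with $s_i$ are made by squaring. ∎

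#### 2) Proof of Theorem 2

Deciding whether squares with given integer sides can be packed, axis-parallel, into a square of integer side $L$ is strongly NP-complete [18]. We may assume that their total area is at most $L^2$. Add unit squares until it equals $L^2$, and use the areas as shares. Then $n\le S\le L^2$.

If the original squares can be packed, the placement in the proof of Proposition 1(b) packs them with integer coordinates. The unit squares fill the rest, so $\mathrm{OPT}=2S$.

Conversely, suppose that a partition costs less than $2S+L^{-5}$. Then $(\sqrt{w_i}-\sqrt{h_i})^2=w_i+h_i-2s_i<L^{-5}$ for every $i$. Thus
$$|w_i-s_i|=\sqrt{w_i}\,\big|\sqrt{w_i}-\sqrt{h_i}\big|<L^{-2},$$
and likewise for $h_i$. Take a layout that this partition follows. Along any chain, the integers $s_i$ sum to less than $L+1$, hence to at most $L$. By Proposition 1(b), the squares can be packed.

Therefore $\mathrm{OPT}/(2S)$ equals $1$ on yes-instances and is at least $1+L^{-7}/2$ on no-instances. Both claims follow. ∎

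#### 3) Proof of Theorem 3

If $S\ge1/\rho$, Lemma 1 bounds the first candidate by $(1+\epsilon)dS+\epsilon d/\rho\le(1+2\epsilon)\mathrm{OPT}$. So assume $S<1/\rho$. Since $1=\sum_i s_i^d\le s_1S$, we have $s_1\ge\rho$ and $a_1\ge\theta$. Moreover, for every $u>0$,
$$\sum_{s_i<u}a_i\le u/\rho.\tag{5}$$

Take a partition of cost $P\le(1+\epsilon)\mathrm{OPT}$. For some $r<1/\epsilon$, the zones with $u_{r+1}\le s_i<u_r$ have total cost at most $\epsilon P$. Merge them into the zone of client 1, which is large. By (5), this adds volume at most $\theta^2/2\le\theta a_1/2$. If the large zones originally cost $P_1$ in total, they now cost at most $P_1+\epsilon P$, since $p$ is subadditive.

Write $N=N_r$. On each axis, draw $N$ independent uniform points. Assign the grid cube with index $(v_1,\dots,v_d)$ to the owner of the point whose $l$-th coordinate is the $v_l$-th sample on axis $l$. This assignment has three properties.

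- By (5), the probability that some cube goes to a client that is not large is at most $N^du_{r+1}/\rho=\epsilon$.
- Sample points that share no index are independent, so $\operatorname{Var}(\hat a_i)\le d|Z_i|/N$. By Chebyshev's inequality and $\sum_i|Z_i|\le1$, with probability at least $1-\epsilon$ every large client has $\big|\hat a_i-|Z_i|\big|\le\theta u_r^d/2$. This implies $|\hat a_i-a_i|\le\theta a_i$.
- A projected grid cube counts towards client $i$ only if the corresponding projected sample point lies in the projection of $Z_i$. Hence the expected total cost of the large clients is at most $P_1+\epsilon P$.

It follows that Step 2 enumerates an assignment of cost at most $(P_1+\epsilon P)/(1-2\epsilon)$.

Removing $U^d$ increases no projection, and the identification of $U^d$ with $[0,\rho]^d$ preserves costs. By Lemma 1 and (1), the cell costs at most
$$(1+\epsilon)\big[P-P_1+(2\theta)^{(d-1)/d}P\big]+(\epsilon/\rho)\,d\rho^{d-1}.$$
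Here $(2\theta)^{(d-1)/d}\le2\rho\le\epsilon$. The last term is at most $\epsilon d\le\epsilon P$, because $S\ge1$. The total is therefore at most
$$(1+4\epsilon)(1+3\epsilon)P\le(1+14\epsilon)\mathrm{OPT}.$$

There are at most $u_r^{-d}$ large clients, so the number of candidates depends only on $\epsilon$ and $d$. As in Theorem 1, all coordinates have polynomial length, and here they are rational. ∎

### B. Proof of Proposition 1 and the Lemmas

#### 1) Proof of Proposition 1

(a) Let $\prec_y$ be the transitive closure of the relation "the open $x$-ranges of $R_j$ and $R_l$ overlap, and $R_j$ is below $R_l$." Incomparable rectangles have disjoint open $x$-ranges. Order each such pair from left to right to define $\prec_x$.

It remains to check that $\prec_x$ is transitive. Let $j\prec_xk\prec_xl$, and suppose that $j\prec_yl$; the case $l\prec_yj$ is symmetric. A rising sequence of rectangles with consecutively overlapping $x$-ranges joins $j$ to $l$. Some member $u$ overlaps $R_k$ in $x$-range. If $u=k$ or $u\prec_yk$, then $j\prec_yk$. Otherwise $k\prec_yu$, and then $k\prec_yl$. Both are contradictions, so $j\prec_xl$.

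(b) Necessity is immediate. For sufficiency, put the left side of $R_j$ at the largest total width of a $\prec_x$-chain strictly preceding $j$. Place its bottom side analogously. The rectangles lie in $\Omega$, and every pair is separated in one direction.

(c), existence. Maximize $\sum_jb_j\log w_j$ over the convex hull of the vectors $W\mathbf 1_C$, where $C$ ranges over the $\prec_y$-chains. The maximizer $w'$ is positive. Put $h'_j=b_j/w'_j$. First-order optimality in the direction of $W\mathbf 1_C$ gives
$$W\sum_{j\in C}h'_j\le\sum_jb_j=WH.$$
A $\prec_x$-chain meets each $\prec_y$-chain at most once, so its total width is at most $W$. Thus (2) holds. The packing has area $WH$, so it is a partition.

(d) By (b), the side vectors $(w',h)$ and $(w,h')$ can both be packed. Hence $\sum_jw'_jh_j\le WH$ and $\sum_jw_jh'_j\le WH$. With $\alpha_j=w'_j/w_j$ and $\beta_j=h'_j/h_j$, adding these gives
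$$\sum_jw_jh_j(\alpha_j+\beta_j-2)\le2\Delta.$$
Since $\alpha_j\beta_j\ge1$, we have $\lambda_j\ge1$ and $\alpha_j+\beta_j\ge\lambda_j+1/\lambda_j$. This proves (3). Taking $\Delta=0$ gives the uniqueness in (c). ∎

#### 2) Proof of Lemma 1

We prove the bound $(1+\epsilon)dS+C_d\,p(R)$ by induction, where
$$C_1=0,\qquad C_d=C_{d-1}+2+2(2/\epsilon)^{d-1}.$$
These constants satisfy $C_d\le(6/\epsilon)^{d-1}$. For $d=1$, the cost equals $S$.

For $d\ge2$, consider a slab with clients $i,\dots,j$, base $E$, and thickness $\omega$. Put $t=|E|$ and $S'=\sum_{l=i}^js_l^{d-1}$. By induction, the slab costs at most
$$t+(1+\epsilon)(d-1)\sum_{l=i}^j\omega\,(a_l/\omega)^{\frac{d-2}{d-1}}+C_{d-1}\,\omega\,p(E).\tag{6}$$

Minimality of $j$ gives $\sum_{l=i}^{j-1}a_l<ts_j$. Hence $\sum_{l=i}^{j-1}s_l^{d-1}<t$ and $\omega\le s_j(1+s_j^{d-1}/t)$. For $l<j$, the summand in (6) is therefore
$$s_l^{d-1}(\omega/s_l)^{1/(d-1)}\le s_l^{d-1}\big(1+s_j^{d-1}/t\big),$$
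and these summands total at most $S'$. Since $a_j/\omega\le t$, the last summand is at most $\omega\,p(E)/(d-1)$ by (1).

The stopping rule gives $ts_{j+1}\le s_iS'$, so $t\le S'+t(1-s_{j+1}/s_i)$. The face $E$ is a smallest face of a box of volume at most $s_iS$. Hence $t\le(s_iS)^{(d-1)/d}$. Summing over the slabs,
$$\sum t\Big(1-\frac{s_{j+1}}{s_i}\Big)\le S^{\frac{d-1}{d}}\int_0^{s_1}u^{-1/d}\,du\le2(s_1S)^{\frac{d-1}{d}}\le\epsilon S+2(2/\epsilon)^{d-1}s_1^{d-1}.$$
The last step follows by considering whether or not $S\ge(2/\epsilon)^ds_1^{d-1}$.

Finally, $s_1^{d-1}\le p(R)$. Removing a slab lowers the cost of the remaining box by $\omega\,p(E)$, so $\sum\omega\,p(E)\le p(R)$. Summing (6) completes the induction. ∎

#### 3) Proof of Lemma 2

The square $R_0$ is not covered by stacks, so $m^2\le\eta m$ and $m\le\epsilon^2$. Let stack $j\ge1$ have area $b_j$ and cost $c_j$, and put $\tau_r=2^{-r}m$. A geometric series gives
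$$\sum_{r=1}^J\frac1{\tau_r}\sum_{j:\,b_j<\tau_rc_j}b_j\le2\sum_jc_j\le4.$$
Hence, for some $\tau=\tau_r$, the stacks with $b_j<\tau c_j$ have total area at most $4\epsilon^3\tau$. Move their clients to the pool. By (1), the value does not increase. Since $\eta m\le\epsilon^3\tau$, the pool area is now at most $5\epsilon^3\tau$.

Set $c_0=2m$. Every remaining rectangle, including $R_0$, has area at least $\tau c_j$. Take a layout that these rectangles follow. Apply Proposition 1(c), keeping the area of each stack and giving $R_0$ the whole pool area. Algorithm 1 examines these cells with this layout. By (3),
$$\sum_{j\ge0}c_j\frac{(\lambda_j-1)^2}{\lambda_j}\le10\epsilon^3.$$

For every $\lambda\ge1$,
$$\lambda\le1+\epsilon+\frac2\epsilon\cdot\frac{(\lambda-1)^2}{\lambda},$$
because $(\lambda-1)/\lambda\ge\epsilon/2$ when $\lambda\ge1+\epsilon$.

Stretching stack $j$ multiplies its cost by at most $\lambda_j$. The stacks thus cost at most $(1+\epsilon)\sum_{j\ge1}c_j+20\epsilon^2$. The rectangle of the pool has half-perimeter at most
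$$c_0\lambda_0\le4m+20\epsilon^2\le24\epsilon^2.$$
By Lemma 1, peeling it costs at most $2(1+\epsilon)\sum_{i\in\text{pool}}s_i+144\epsilon$. Adding the two bounds proves the lemma. ∎

#### 4) Proof of Lemma 3

Fix an optimal partition. Its rectangles have half-perimeters $p_i$ with $\sum_ip_i=1$.

*Step 1: Separating scales.* For some $0\le r<1/\gamma$, the rectangles with $1/k_{r+1}\le p_i<1/k_r$ have total cost at most $\gamma$. Call them *medium*. Write $k=k_r$ and $k'=k_{r+1}$, and evaluate $G,Q,B$ at $k$. Call a rectangle *large* if $p_i\ge1/k$ and *small* if $p_i<1/k'$. At most $k$ are large.

Let $F$ be the union of the non-large rectangles. It is nonempty because $n>K$. Let $R_0$ be a largest square contained in $F$, and let $m$ be its side. Every non-large rectangle has a side of length at most $m$, so $a_i\le mp_i$. Small rectangles also satisfy $a_i\le p_i/k'$. Consequently,
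$$|F|\le\min\{m,\ \gamma m+1/k'\},\qquad\sum_{\text{medium}}a_i\le\gamma m,\qquad a_i\le m/k'\ \text{ for small }i.\tag{7}$$

*Step 2: Finding corridors.* Mark the abscissas of the vertical sides of $\Omega$, of $R_0$, and of the large rectangles. Mark ordinates likewise. Each axis has at most $2k+4$ marks. A coordinate is *far* if its distance from every mark on its axis exceeds $m$.

Let $I\subset[0,W]$ be a maximal interval of far abscissas. The large rectangles cut $I\times[0,H]$ into at most $k+1$ remaining boxes $I\times I'$, which we call *horizontal corridors*. Each extends within $F$ to the two neighboring marks, which are more than $2m$ apart. Maximality of $m$ then gives $|I'|\le m$. The endpoints of $I'$ are marks, so no ordinate in $I'$ is far.

Define vertical corridors symmetrically. There are at most $G$ corridors in all. By the preceding observation, their interiors are pairwise disjoint. They also avoid $R_0$, whose points have no far coordinate.

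Up to a null set, a point of $F$ outside the corridors has no far coordinate. Such points have total area at most
$$\min\{Gm^2,\ \gamma m+1/k'\}\le2\gamma m.\tag{8}$$
Indeed, the first bound suffices if $m\le\gamma/G$. Otherwise $1/k'\le\gamma^2/G<\gamma m$.

*Step 3: Forming lanes.* Cut each horizontal corridor at all abscissas of vertical sides of the partition. Each resulting slice is a pile of pieces, and each piece has the full height $h_i$ of its rectangle.

Discard the pieces with $h_i<\gamma m$. Round the other heights down to multiples of $\gamma^2m$, which loses at most a $\gamma$-fraction of each, and push the pieces down. A slice now has at most $1/\gamma$ pieces, and its list of heights is one of at most $(1+\gamma^{-2})^{1/\gamma}$ patterns.

Reorder the slices so that equal patterns are adjacent. Corresponding pieces then join into rectangles, called *lanes*. Treat vertical corridors symmetrically. This produces at most $Q$ lanes. Let $\ell_j$ be the side of lane $j$ across its corridor.

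Assign to the pool all area of non-large clients that is not in a lane. The area outside corridors is at most $2\gamma m$ by (8). Discarded pieces belong to rectangles with $a_i\le\gamma mp_i$, so they total at most $\gamma m$. Rounding loses at most $\gamma|F|\le\gamma m$. The pool thus has area at most $4\gamma m$.

This assignment may split clients. Charge each unit of area of client $i$
$$\phi_j(a_i)=\frac{\ell_j}{a_i}+\frac1{\ell_j}\ \text{ in lane }j,\qquad\phi_0(a_i)=\frac2{\sqrt{a_i}}\ \text{ in the pool}.$$
Its original cost per unit area was $p_i/a_i=h_i/a_i+1/h_i$. Each charge is at most $1/(1-\gamma)$ times this. Including the cost of the large rectangles, the total is at most $1/(1-\gamma)\le1+\epsilon$.

*Step 4: Making the assignment consecutive.* Keep the area of each lane and of the pool fixed, and choose a fractional assignment of the non-large clients with minimum charge. This is a transportation problem. By linear programming duality, there are prices $y_j$ such that client $i$ uses only destinations in
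$$M(a_i)=\arg\min_j\{\phi_j(a_i)-y_j\}.$$

Each function $\phi_j(a)-y_j$ is a polynomial of degree at most two in $a^{-1/2}$. Two of them either coincide or agree in at most two points. Hence $(0,\infty)$ splits into at most $2Q(Q+1)+1$ points and open intervals, on each of which $M$ is constant.

Consider the clients whose shares lie in one such class. Redistributing their area among the destinations in $M$ does not change the charge, provided each destination receives the same total from the class. We may therefore lay these clients end to end in sorted order and give each destination one consecutive piece.

Now lay all $n$ clients end to end in sorted order, with each large client assigned to its own rectangle. The destination changes at no more than $2(Q+1)^3+2k=B$ points.

*Step 5: Rounding to bundles.* Move to the pool every bundle that has a change of destination in its interior. This does not increase the charge, because $\phi_0\le\phi_j$ and $2s_i\le p_i$.

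We bound the area moved. The clients of rank greater than $k$ have total area at most $|F|\le m$. Hence $A\le m$ and $a_{K+1}\le2m/K$. Each bundle beyond the first $K$ therefore has area at most $3m/K\le m/k'$. A moved bundle among the first $K$ is a single medium or small client. By (7), the total area moved is at most
$$\gamma m+Bm/k'\le2\gamma m.$$
The pool area is now at most $6\gamma m=\eta m$.

Delete the lanes and large rectangles that have become empty. Shorten each remaining lane to the total share of its clients, and give client $i$ in lane $j$ a rectangle with sides $\ell_j$ and $a_i/\ell_j$. Its cost is exactly its charge $a_i\phi_j(a_i)$.

The lanes and the remaining large rectangles are now stacks of whole bundles, and none meets the interior of $R_0$. They form a plan of value at most $1+\epsilon$ and pool area at most $\eta m$. ∎
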